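# Average quantile regression: minimax exponents and the singularities of the weight function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average quantile regression (AQR) averages the conditional quantile function against a weight, and its kernel estimator converges no faster than the estimator of the conditional distribution. We determine how far this can be improved when the AQR curve is smoother than that distribution. The response is bounded, the covariate has a regular density in dimension $d$, the conditional distribution function is $\alpha$-Hölder in the covariate with $\alpha\le2$, and the curve is $\beta$-Hölder with $\beta\ge\alpha$. For $d\le2$ or $\alpha\le1$, we find the pointwise minimax rate, up to a factor $n^{o(1)}$, for generalized expected shortfall, generalized extremiles and all smooth coherent weights. A singularity of the weight imposes a limit that persists when the curve is constant and the design is uniform. Interior and endpoint singularities give different exponents. Without assumptions on the conditional density, no coherent weight has a smaller exponent than expected shortfall, and no non-constant one has a larger exponent than the truncated Cauchy weight. The lower bounds hold in every dimension.

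## 1 Introduction

Regression curves describing the tails of a response are widely used in risk management. Jiang, Jones, Yu and Wang (2025) placed many of them in one framework, AQR, whose coherent members are conditional spectral risk measures (Acerbi, 2002). They proposed three new families of weights and a kernel estimator. With one covariate and a conditional distribution that is twice differentiable in it, their Theorem 3.1 gives the rate $n^{-2/5}$ for every weight.

For mean regression, only the smoothness of the regression curve matters. It is natural to ask whether AQR behaves in the same way. Can the rate be improved when the curve is smoother than the distribution, and how rough can the distribution be before $n^{-2/5}$ is lost? We show that both answers depend on the weight, and that the three new families behave in three different ways.

### 1.1 AQR models and weight examples

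Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^d\times[0,1]$. Write $F(y|x)$ and $Q(s|x)$ for the conditional distribution and quantile functions. At a fixed level $\tau$ with weight $J=J_\tau$, the AQR curve is
$$
\xi(x)=\int_0^1Q(s|x)J(s)\,ds=\int_0^1H\{F(y|x)\}\,dy,\qquad H(u)=\int_u^1J(s)\,ds .
$$
We treat lower tails. Upper tails follow on replacing $Y$ by $1-Y$. Each coherent weight listed by Jiang et al. (2025) is of one of three types.

1. **Generalized expected shortfall (GES):** $H(u)=(1-u/t)_+^r$, with $t=\tau<1$ and $r=1+a\ge1$. Expected shortfall (ES) is the case $a=0$.
2. **Generalized extremile (GE) of non-integer order:** the same formula with $t=1$ and non-integer $r>1$. This includes extremile regression (Daouia, Gijbels and Stupfler, 2022) at all but countably many levels.
3. **Smooth weights:** $H\in C^4[0,1]$. Examples are the truncated Cauchy weight (TCRM), the exponential weight and GE of integer order.

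### 1.2 Nonparametric analysis with a rough conditional distribution

Plug-in estimators, such as those of Kato (2012) and Jiang et al. (2025), inherit the rate $n^{-\omega_0}$ for estimating $F$, where
$$\omega_0=\frac{\alpha}{2\alpha+d}.$$
For ES, the two-step estimators of Olma (2021) and Yu, Tan, Wang and Zhou (2025) depend on the first-stage error only to second order. Li, Zhang and He (2026) estimate a linear ES model without modelling the quantile. These papers do not determine the best possible rate when the curve and the distribution differ in smoothness.

Two exponents are familiar from other problems:
$$
\omega_1=\frac{\beta}{2\beta+d},\qquad \omega_2=\Big(1+\frac d{2\beta}+\frac d{4\alpha}\Big)^{-1}.
$$
The first is that of Stone (1980). The second arises for variance functions (Shen, Gao, Witten and Han, 2020) and treatment effects (Kennedy, Balakrishnan, Robins and Wasserman, 2024). Aronow and Lopatto (2026) and Hou and Li (2026) study the role of the design in those problems.

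We show that AQR has a third exponent:
$$
\omega_3=\frac{(r+\kappa)\alpha}{2\alpha+d}\ \ \text{(GES)},\qquad
\omega_3=\frac{(r+\kappa)\alpha}{\alpha+d}\ \ \text{(GE)},\qquad
\omega_3=\infty\ \ \text{(smooth)}.
$$
Here $\kappa\in[0,1]$ is defined in condition C5 below. The value $\kappa=0$ imposes nothing, and a conditional density bounded below gives $\kappa=1$.

The closest lower bounds concern non-smooth integral functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Han, Jiao, Weissman and Wu, 2020), and we use their idea of matching moments. Their priors make the integrand rough, whereas $\xi$ must be smooth at every $x$. Shen et al. (2020) and Kennedy et al. (2024) meet a similar constraint by letting the design density vanish between the flat parts of their perturbations. Our constructions for $\omega_3$ keep the design uniform and $\xi$ exactly constant.

### 1.3 The structure of the paper

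Section 2 states the lower bounds. Section 3 gives an estimator and the minimax exponent, Section 4 compares the weights, and Section 5 concludes. All proofs are in the appendices.

## 2 Lower bounds for AQR

### 2.1 Basic conditions

Let $\mathcal H(\gamma,L)$ be the class of functions whose derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L$, the highest ones being Hölder of order $\gamma-\lceil\gamma\rceil+1$ with constant $L$.

**C1.** $J$ is a bounded, non-increasing probability density on $[0,1]$ and is not almost everywhere constant.

**C2.** $F(\cdot|x)$ is a distribution function on $[0,1]$ for every $x\in\mathbb R^d$, and $F(y|\cdot)\in\mathcal H(\alpha,L)$ for every $y$, where $0<\alpha\le2$.

**C3.** Either $\xi\in\mathcal H(\beta,L)$ with $\alpha\le\beta<\infty$, or $\xi$ is constant. The latter case is written $\beta=\infty$, with $d/\beta=0$ and $\omega_1=1/2$.

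**C4.** $X$ has an unknown density $f\in\mathcal H(d/2,L)$ on $[0,1]^d$, with $f\ge1/L$.

**C5.** For GES and GE, and for a given $\kappa\in[0,1]$,
$$\mathrm{Leb}\{y\in[0,1]:0<t-F(y|x)\le z\}\le Lz^\kappa\quad\text{for all }x\text{ and }z>0.$$

**Remark 2.1.** C1 is the coherence condition of Jiang et al. (2025) at one level, with the mean excluded. For a bounded response, their other assumptions correspond to $d=1$, $\alpha=2$, $\kappa=1$ and a continuously differentiable $f$. Conditions C2–C5 allow $Y$ to have atoms.

Fix $x_0\in[0,1]^d$, and take $L$ larger than a constant depending on $J$. Define
$$\mathcal R_n=\inf_{\hat\xi}\ \sup\ E|\hat\xi-\xi(x_0)|,$$
where the supremum is over all laws satisfying C2–C5. All bounds below are for sufficiently large $n$, with constants independent of $n$.

### 2.2 A bound for every coherent weight

**Theorem 2.1.** *Under C1–C5, there is a constant $C$ such that*
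$$\mathcal R_n\ge n^{-\min(\omega_1,\omega_2)}(\log n)^{-C}.$$
*This remains true if $X$ is known to be uniform and the conditional density lies between $1/2$ and $2$.*

### 2.3 Bounds for generalized ES and generalized extremiles

**Theorem 2.2.** *For GES under C2–C5 and every $\epsilon>0$,*
$$\mathcal R_n\ge n^{-(r+\kappa)\alpha/(2\alpha+d)-\epsilon}.$$
*This remains true if $X$ is known to be uniform and $\xi$ is known to be constant. For $\kappa=1$, the conditional density may also be required to lie between two positive constants depending on $\tau$.*

**Theorem 2.3.** *For GE of non-integer order under C2–C5 and every $\epsilon>0$,*
$$\mathcal R_n\ge n^{-(r+\kappa)\alpha/(\alpha+d)-\epsilon}.$$
*This remains true if $X$ is known to be uniform and $\xi$ is known to be constant.*

**Remark 2.2.** The two proofs use different mechanisms. For GES, the random coefficients of $F$ lie on a shifted lattice whose shift is invisible to low-order moments. Simultaneous Diophantine approximation lets a fixed ripple in the quantile function convert this shift into the same change of $\xi$ at every $x$. For GE, the value of $\xi$ is encoded in the relative phase of two oscillations in the far tail. The laws used for GE have one atom.

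## 3 Estimation of AQR

### 3.1 Estimation method

We split $H$ according to the distance from its singularity and correct each piece to third order. The corrections follow the higher-order approach of Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). The use of several resolutions in the cubic term follows Kerkyacharian and Picard (1996).

Split the data into four equal samples $S_0,S,S',S''$, and write $n$ for the size of each. Put
$$N=n/\log n,\qquad \sigma=\alpha/d,\qquad \bar\omega=\min(\omega_1,\omega_2),\qquad g(x,y)=t-F(y|x).$$

*Step 1: the window.* Take a dyadic cube containing $x_0$ with side $h\asymp N^{-\bar\omega/\beta}$. Divide it into a large fixed number of congruent dyadic cubes $I$, with centres $x_I$. Let $\pi(x)$ be the vector of monomials of degree less than $\beta$ in $(x-x_0)/h$, starting with $1$. If $\beta=\infty$, take $h=1$ and $\pi=1$.

*Step 2: the pieces.* Choose a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^ju)=1$ for $u>0$. Set
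$$
z_0=N^{-\alpha/(2\alpha+d)},\ \ \nu_z=1\quad\text{(GES)},\qquad
z_0=N^{-\alpha/(\alpha+d)},\ \ \nu_z=z\quad\text{(GE)}.
$$
For dyadic $z\in[C_0z_0,1]$, with $C_0$ large, let $H_z(u)=t^{-r}u_+^r\chi(u/z)$. For a smooth weight, use one piece with $t=z=\nu_z=1$, where $H_1$ is a $C^4$ extension of $u\mapsto H(1-u)$.

*Step 3: the resolutions.* Put $n_z=Nz^{2+1/\sigma}/\nu_z$ and $\theta=2-\bar\omega(2+d/\beta)\in[1,2]$. For each $z$, take nested partitions $\mathcal A_0,\dots,\mathcal A_3$ of $[0,1]^d$ into $k_0\le\dots\le k_3$ congruent dyadic cubes, where
$$
k_j\asymp z^{-1/\sigma}n_z^{\theta_j},\qquad
(\theta_0,\theta_1,\theta_2,\theta_3)=\Big(\frac1{1+2\sigma},\,1,\,\frac{1+\theta}2,\,\theta\Big).
$$
Since $k_0\asymp(N/\nu_z)^{1/(1+2\sigma)}\gtrsim h^{-d}$, we may take each $I$ to be a union of cells of $\mathcal A_0$.

*Step 4: the pilots.* Using $S_0$, regress $t-1\{Y\le y\}$ by least squares on polynomials of degree $\lceil\alpha\rceil-1$ in each cell of $\mathcal A_0$. Clip the fit to $[-1,1]$ and call it $\hat g(x,y)$. Put
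$$c_j=H_z^{(j)}(\hat g)/j!,\qquad e_i(y)=t-1\{Y_i\le y\}-\hat g(X_i,y).$$
Also compute from $S_0$ a piecewise polynomial projection estimator $\hat f$, tuned to smoothness $d/2$ and clipped to $[1/L,L]$.

*Step 5: the corrections.* For $x\in A\in\mathcal A_j$, let
$$D_j'(x,y)=\Big(n\int_A\hat f\Big)^{-1}\sum_{i\in S':\,X_i\in A}e_i(y),$$
and define $D_j''$ from $S''$ in the same way. For $i\in S$, with all functions evaluated at $(X_i,y)$, put
$$
Z_i=\sum_z\int_0^1\Big[c_0+c_1e_i+c_2e_iD_3'+c_3e_i\big\{D_2'D_2''+3D_1'(D_3''-D_2'')\big\}\Big]dy. \tag{3.1}
$$
The *first-order version* omits the terms containing $c_2$ and $c_3$.

Finally, let
$$
\hat M=\frac1{nh^d}\sum_I\sum_{i\in S:\,X_i\in I}\pi(x_I)\pi(X_i)^\top,\qquad
\hat b=\frac1{nh^d}\sum_I\sum_{i\in S:\,X_i\in I}\pi(x_I)Z_i .
$$
The estimator is the first entry of $\hat M^{-1}\hat b$, clipped to $[0,1]$. The solution of any singular linear system above is set to zero.

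### 3.2 The minimax exponent

Write $\omega=\min(\omega_1,\omega_2,\omega_3)$.

**Theorem 3.1.** *Assume C1–C5. There is a constant $C$ such that the following hold.*

*(i) For every weight, $\mathcal R_n\le n^{-\omega_0}(\log n)^C$.*

*(ii) For the three types in Section 1.1, the first-order estimator has maximal risk at most $(n^{-\omega}+n^{-2\omega_0})(\log n)^C$.*

*(iii) For these types and $\alpha\le1$, the full estimator has maximal risk at most $n^{-\omega}(\log n)^C$.*

Combining this with Section 2 gives the main result.

**Theorem 3.2.** *Assume C1–C5, with a weight of one of the three types. If $\alpha\le1$ or $\omega\le2\omega_0$, then*
$$\mathcal R_n=n^{-\min(\omega_1,\omega_2,\omega_3)+o(1)}.$$

**Remark 3.1.** The hypothesis always holds for $d\le2$, since $\alpha>1$ then gives $2\omega_0>1/2$. It holds for ES in every dimension, since $\omega_3=(1+\kappa)\omega_0$.

## 4 Comparing risk measurement tools

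Suppose that $\kappa=0$, and that $d\le2$ or $\alpha\le1$. By Theorems 2.1 and 3.1(i), the risk for every weight in C1 lies between $n^{-\bar\omega}$ and $n^{-\omega_0}$, up to logarithms. ES attains the worst exponent and TCRM attains the best. GES attains every intermediate exponent as $a$ varies.

For $d=1$, Table 1 gives the smallest $\alpha\in(0,2]$ for which the exponent equals that of mean regression. The entries follow from Theorem 3.2.

**Table 1.** Smoothness required of the conditional distribution.

| Weight | $\kappa$ | Exponent $2/5$ when $\beta=2$ | Exponent $1/2$ when $\xi$ is constant |
|---|---|---|---|
| ES | 0 | $2$ | never |
| ES | 1 | $1/3$ | $1/2$ |
| GES, $a=1$ | 0 | $1/3$ | $1/2$ |
| GES, $a=1$ | 1 | $1/5$ | $1/4$ |
| GE, $r=3/2$ | 0 | $4/11$ | $1/2$ |
| GE, $r=3/2$ | 1 | $1/5$ | $1/4$ |
| TCRM; GE of integer order $r\ge2$ | not needed | $1/5$ | $1/4$ |

Three consequences follow.

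1. For ES with $\alpha=2$ and no density assumption, the exponent $2/5$ cannot be improved even when the curve is known to be constant.
2. For TCRM with a twice differentiable curve, smoothness $1/5$ of $F$ is necessary and sufficient for the exponent $2/5$.
3. The GE exponent can be discontinuous in the level. Take $r=1/(2\tau)$, as proposed by Jiang et al. (2025), with $\alpha=1/4$, $\kappa=0$ and a constant curve. The exponent is $1/2$ at $\tau=1/4$, but its limit as $\tau\to1/4$ is $2/5$.

## 5 Conclusion

The weight of an AQR model determines how much of the smoothness of its curve an estimator can use. For the families studied here, the relevant features are the order of the singularity and whether it lies inside the unit interval or at its end.

The bounds are not shown to match when $d\ge3$, $\alpha>1$ and $\omega>2\omega_0$ all hold. We have not determined the subpolynomial factors, and the estimator uses the smoothness parameters.

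## Appendix A: Proofs of the lower bounds

We use the usual testing reduction. Suppose two priors are supported, with probability $1-o(1)$, on laws in the model with $\xi(x_0)=a_0$ and $\xi(x_0)=a_1$ respectively. If the two mixture laws of the sample are within $1/2$ in total variation, then $\mathcal R_n\ge|a_1-a_0|/5$ for large $n$.

Throughout, $X$ is uniform. Let $\psi_j=\psi(\cdot-j)$, $j\in\mathbb Z^d$, be a smooth non-negative partition of unity, with $\psi$ compactly supported in $(-1,1)^d$. Each point lies in at most $2^d$ supports. Coefficients $\lambda_j$ that do not affect the law on $[0,1]^d$ are fixed at a point in the support of their prior.

We also use the following scaling fact. If $\phi$ has derivatives up to order $\lceil\gamma\rceil$ bounded by $m$, and $\varepsilon\le1$, then $\phi(\cdot/\varepsilon)$ has $\gamma$-Hölder norm $O(m\varepsilon^{-\gamma})$.

### A.1 Proof of Theorem 2.1

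For $\Psi,\Psi_1\in C_c^\infty(0,1)$ and small $(u,v)$, consider the distribution function $y+u\Psi(y)+v\Psi_1(y)$. Its density lies in $[1/2,2]$, so C5 holds. Its quantile function is smooth in $(u,v)$, and hence so is its AQR value $\Xi(u,v)$. At the origin,
$$
\Xi_v=-\int\Psi_1J,\qquad \Xi_u=-\int\Psi J,\qquad \Xi_{uu}=\int(\Psi^2)'J=\int\Psi^2\,d(-J).
$$
Choose $\Psi_1$ with $\Xi_v\ne0$. Choose $\Psi$ non-zero at an interior point of $(0,1)$ in the support of $dJ$, and adjust it elsewhere so that $\Xi_u=0$. Then $\Xi_{uu}>0$. The implicit function theorem gives a smooth $V$ with
$$\Xi\{u,V(u)\}=\Xi(0,0),\qquad V(0)=V'(0)=0,\qquad V''(0)\ne0.$$
Let $b_h(x)=b\{(x-x_0)/h\}$, where $b$ is a smooth bump with $b(0)=1$. If $\beta=\infty$, always take $h=1$ and $b_h=1$.

*The exponent $\omega_1$.* Compare $(u,v)=(0,0)$ with $(0,cn^{-\omega_1}b_h)$, where $h=n^{-1/(2\beta+d)}$. For small $c$, both laws are in the model. Their one-observation $\chi^2$ divergence is $O(c^2/n)$, so $\mathcal R_n\gtrsim n^{-\omega_1}$.

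*The exponent $\omega_2$.* We may assume $\omega_2<\omega_1$, which implies $\beta>2\alpha$. Put
$$
\delta^2=n^{-\omega_2}(\log n)^{-C},\qquad \varepsilon=(\delta\log^3n)^{1/\alpha},\qquad h=(\delta^2\log n)^{1/\beta},
$$
so that $\varepsilon\le h$. With independent standard normal $\lambda_j$, define
$$W(x)=\sum_j\lambda_j\psi_j(x/\varepsilon)\Big/\Big\{\sum_j\psi_j^2(x/\varepsilon)\Big\}^{1/2}.$$

The first prior takes $u=\delta b_h\sin W$ and $v=V(u)$, giving a density $p_\lambda$. Its curve is constant. Condition C2 holds when $\max_j|\lambda_j|\le\log n$, which has probability $1-o(1)$.

The second prior is the single density $\bar p=Ep_\lambda$. Since $W(x)$ is standard normal for every $x$, this density has $u=0$ and $v=\bar V(\delta b_h)$, where $\bar V(a)=EV\{a\sin W(0)\}$. The function $\bar V$ is smooth and vanishes to exactly second order at $0$. Hence $\bar p$ is in the model, and the two values of $\xi(x_0)$ differ by an amount of order $\delta^2$.

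For independent $\lambda,\lambda'$, put $T=\int(p_\lambda-\bar p)(p_{\lambda'}-\bar p)/\bar p$. Splitting the integral into cubes of side $\varepsilon$ writes $T$ as a sum of $O\{(h/\varepsilon)^d\}$ centred variables, each $O(\varepsilon^d\delta^2)$. They fall into a bounded number of families of independent variables. By the inequalities of Hölder and Hoeffding, the divergence between the two sample laws satisfies
$$1+\chi^2=E(1+T)^n\le Ee^{nT}\le\exp\{O(n^2h^d\varepsilon^d\delta^4)\}.$$
The right side tends to $1$ when $C$ is large. ∎

### A.2 Proof of Theorem 2.2

The following lemma recovers the shift of a lattice from any smooth interpolation of its points, up to a term linear in those points.

**Lemma A.1.** *For each integer $K\ge1$, there are $\vartheta_1>0$, a function $\zeta\in C_c^\infty(\mathbb R^d)$, and a smooth function $\phi(x,U)$, periodic in $x$ and compactly supported in $U$, with the following property. If $\vartheta\in\{0,\vartheta_1\}$ and every $\lambda_j$ lies in $(\mathbb Z+\vartheta)\cap[0,K+1]$, then*
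$$
\phi\Big(x,\sum_j\lambda_j\psi_j(x)\Big)+\sum_j\lambda_j\zeta(x-j)=\vartheta\quad\text{for all }x. \tag{A.1}
$$

*Proof.* Let $m=2^{d+3}(K+1)$ and $\vartheta_1=m^{-2^d}/8$. Let $s_0$ be a smooth function of period $1$ that equals the identity on $[-1/4,1/4]$.

Fix $x^*$. At most $2^d$ of the $\psi_j$ are non-zero near $x^*$. By Dirichlet's simultaneous approximation theorem, there are integers $1\le q\le m^{2^d}$ and $b_j$ such that $a_j(x)=q\psi_j(x)-b_j$ satisfies $|a_j(x^*)|<1/m$ for those $j$. Take $b_j=0$ for the others. The inequalities persist in a small ball around $x^*$.

In this ball, $\sum_ja_j=q-\sum_jb_j$ is an integer of modulus less than $1$. Hence $\sum_jb_j=q$. For $U=\sum_j\lambda_j\psi_j(x)$, it follows that
$$qU\equiv q\vartheta+\sum_ja_j\lambda_j\pmod1,\qquad \Big|q\vartheta+\sum_ja_j\lambda_j\Big|\le\frac14 .$$
Therefore $s_0(qU)/q-\sum_ja_j(x)\lambda_j/q=\vartheta$ in the ball.

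Finitely many such balls and their integer translates cover $\mathbb R^d$. Combine the local identities by a subordinate smooth partition of unity that is invariant under integer translations. Finally, multiply $\phi$ by a cutoff in $U$ equal to $1$ on $[0,K+1]$. ∎

*Step 1: scales and priors.* Fix $\epsilon_0>0$ and an integer $K>1/\epsilon_0$. With $c$ small, put
$$
R=n^{\epsilon_0},\qquad \Delta=cn^{-\omega_0},\qquad \delta=\Delta/R,\qquad \varepsilon=\Delta^{1/\alpha},\qquad \ell=\Delta^\kappa/16 .
$$
Let $B_K$ be the density of a sum of $K+1$ independent uniform variables on $[0,1]$. Let $\mu_\vartheta$ give mass $B_K(m+\vartheta)$ to $m+\vartheta$, for $m\in\mathbb Z$.

The Fourier transform of $B_K$ has zeros of order $K+1$ at the non-zero multiples of $2\pi$. Poisson summation gives the classical spline identity
$$\int\lambda^k\,d\mu_\vartheta=\int\lambda^kB_K(\lambda)\,d\lambda,\qquad 0\le k\le K.$$
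Thus $\mu_0$ and $\mu_{\vartheta_1}$ are probability measures with the same first $K$ moments. The two priors draw the $\lambda_j$ independently from these measures.

*Step 2: a deterministic ripple.* For an integer $m>r$, define the fractional derivative
$$\tilde\varrho(x,w)=\frac{(-1)^m}{\Gamma(r)\Gamma(m-r)}\int_0^\infty a^{m-r-1}\,\partial_U^m\phi(x,w+a)\,da .$$
It is smooth and vanishes for large $w$. Multiply it by a smooth cutoff equal to $1$ for $w\ge0$ and $0$ for $w\le-1$, and call the result $\varrho$. The beta integral and $m$ integrations by parts give
$$\int_U^\infty(w-U)^{r-1}\varrho(x,w)\,dw=\phi(x,U),\qquad U\ge0. \tag{A.2}$$

Let $F_0$ be the piecewise linear distribution function through
$$(0,0),\quad(1/2,\,t/2),\quad(5/8-\ell,\,t-\Delta),\quad(5/8+\ell,\,t+\Delta),\quad(1,1),$$
and let $Q_0$ be its inverse. Fix $\eta>0$ with $\eta|\partial_w\varrho|\le1/2$. Let $F_x$ be the distribution function with inverse
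$$Q_x(s)=Q_0(s)+\frac{\eta\ell\delta}{\Delta}\,\varrho\Big(\frac x\varepsilon,\frac{t-s}\delta\Big).$$
For large $n$, $F_x$ differs from $F_0$ only on $|y-5/8|<\ell$, where its density is of order $\Delta/\ell$.

In the variable $w=(t-s)/\delta$, inverting $Q_x$ amounts to inverting $w\mapsto w-\eta\varrho(x/\varepsilon,w)$. Hence $F_x(y)-F_0(y)$ and its first two derivatives in $x/\varepsilon$ are $O(\delta)$, uniformly in $y$.

*Step 3: the conditional laws.* Let $\Psi_1$ be a tent function on $[0,1/4]$. Let $\Psi$ be piecewise linear, equal to $0$ on $[0,1/4]$, to $1$ on $[1/2,3/4]$, and to $0$ at $1$. We take
$$
F(y|x)=F_x(y)+u(x)\Psi(y)+v(x)\Psi_1(y),\qquad u(x)=\delta\sum_j\lambda_j\psi_j(x/\varepsilon),
$$
with $v$ to be chosen. Define
$$
A(v)=\int_0^{1/4}\{H(F_0+v\Psi_1)-H(F_0)\}\,dy,\qquad
B(u)=\int_{1/4}^1\{H(F_0+u\Psi)-H(F_0)\}\,dy .
$$
The function $A$ does not depend on $n$, is holomorphic near $0$, and has $A'(0)\neq0$.

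In $B$, the integral over $[1/4,1/2]$ is also a fixed holomorphic function near $0$. For $|u|<\Delta$, the rest is a constant plus a linear combination of $(t/2-u)^{r+1}$ and $(\Delta-u)^{r+1}$, with coefficients $O(1)$ and $O(1+\ell/\Delta)$. Thus $B$ extends holomorphically to $|u|<\Delta$, with $B(0)=0$ and $B'=O(1)$.

By integration by parts and (A.2), the ripple contributes to $\xi(x)$ the amount
$$
\int H(s+u)\,d(Q_x-Q_0)(s)=\gamma_n\,\phi(x/\varepsilon,u/\delta),\qquad \gamma_n=rt^{-r}\eta\ell\delta^{r+1}/\Delta .
$$
Now choose
$$v(x)=A^{-1}\Big\{\gamma_n\sum_j\lambda_j\zeta(x/\varepsilon-j)-B(u(x))\Big\}.$$
This formula is the same under both priors. By (A.1),
$$\xi(x)=\int_0^1H(F_0)\,dy+\gamma_n\vartheta\quad\text{for every }x .$$

We check the remaining conditions. Cauchy's estimate gives $B''=O(1/\Delta)$ on $|u|\le\Delta/2$. Hence $u$, $v$ and their first two derivatives in $x/\varepsilon$ are $O(\delta)$. Since $\delta\varepsilon^{-\alpha}=1/R$, condition C2 holds.

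Outside $|y-5/8|<\ell$, the density is bounded above and below. The set in C5 therefore has measure $O\{z+\ell\min(1,z/\Delta)\}=O(z^\kappa)$ for $z\le1$. When $\kappa=1$, the density is bounded above and below on all of $[0,1]$.

*Step 4: indistinguishability.* Replace the prior of one $\lambda_j$ at a time. Fix the other coefficients in $[0,K+1]$, and let $p_w$ be the joint density when $\lambda_j=w$.

The formula for $p_w$ is holomorphic for complex $|w|\le R/4$, and it integrates to $1$. On this disc, $|u|\le\Delta/2$ and $|v|=O(\Delta)$. Thus $p_w-p_0=O(\Delta)$. This difference is supported on a set of measure $O(\varepsilon^d)$ on which $p_0$ is bounded below. For small $c$,
$$\int|p_w-p_0|^2/p_0=O(\varepsilon^d\Delta^2)\le1/n .$$

It follows that $\|p_w^{\otimes n}\|_1\le(1+1/n)^{n/2}<2$. By Cauchy's formula, the $k$th Taylor coefficient of $p_w^{\otimes n}$ has $L^1$ norm at most $2(4/R)^k$. The terms of degree at most $K$ cancel between the two priors. One replacement therefore changes the mixture by $O(R^{-K-1})$ in total variation.

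There are $O(\varepsilon^{-d})=O(n)$ replacements, so the two mixtures are within $o(1)$. Hence
$$\mathcal R_n\gtrsim\gamma_n\asymp n^{-(r+\kappa)\omega_0-(r+1)\epsilon_0}.$$
As $\epsilon_0$ was arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 2.3

We use two periodic signals whose low-order autocorrelations agree. This device appears in multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020).

*Step 1: the signals.* Fix $\epsilon_0>0$ and an integer $K>1/\epsilon_0$. Put $M=(2^d+2)K$ and
$$P_\pm(w)=\eta\cos w\pm\eta'\cos Mw,\qquad I_\pm=\int_0^{2\pi}(1+P_\pm)^r\,dw .$$
The derivative of $I_+$ in $\eta'$ at zero is
$$
r\int_0^{2\pi}(1+\eta\cos w)^{r-1}\cos Mw\,dw=r\binom{r-1}{M}2^{1-M}\pi\eta^M+O(\eta^{M+1}).
$$
The binomial coefficient is non-zero because $r$ is not an integer. We can therefore fix small $\eta,\eta'>0$ such that $I_+\ne I_-$ and $|P_\pm|+2\pi(r+1)|P_\pm'|\le1/2$.

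*Step 2: the conditional laws.* Put
$$R=n^{\epsilon_0},\qquad \varepsilon=n^{-1/(\alpha+d)},\qquad \delta=\varepsilon^\alpha/R^3,\qquad \ell=\delta^\kappa/2 .$$
Draw the $\lambda_j$ independently from a Schwartz density whose characteristic function vanishes outside $[-1,1]$. Let $\Theta(x)=\sum_j\lambda_j\psi_j(x/\varepsilon)$.

On $[0,1-\ell)$, let $1-F(y|x)$ decrease linearly from $1$ to $2\delta$. For $0\le w\le1$, set
$$1-F(1-\ell w\,|\,x)=\delta w\big[1+P_\pm\{\Theta(x)-2\pi w^{r+1}\}\big].$$
The derivative of the right side in $w$ lies in $[\delta/2,3\delta/2]$. This defines a distribution with an atom at $1-\ell$. The two priors differ only in the sign.

The set in C5 has measure $O\{z+\ell\min(1,z/\delta)\}=O(z^\kappa)$ for $z\le1$. With probability $1-o(1)$, all $|\lambda_j|\le R$. The part of $F$ depending on $x$ then has Hölder norm $O(\delta R^2\varepsilon^{-\alpha})=o(1)$, so C2 holds.

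Substituting $w'=2\pi w^{r+1}$ in $\int(1-F)^r\,dy$ gives
$$\xi(x)=\int_0^{1-\ell}(1-F)^r\,dy+\frac{\ell\delta^r}{2\pi(r+1)}\,I_\pm .$$
This depends on neither $x$ nor $\lambda$. The two values differ by a constant multiple of $\delta^{r+\kappa}$.

*Step 3: small clusters.* Call an observation marked if $Y\ge1-\ell$. Marking has probability $2\delta$, whatever $x$, $\lambda$ and the sign. Unmarked responses have a fixed law.

Join two marked observations when their covariates are within $2\varepsilon$ in the maximum norm. Counting spanning trees, the probability that some connected cluster has more than $K$ points is
$$O\{n(n\delta\varepsilon^d)^K\}=O(nR^{-3K})=o(1).$$

*Step 4: each small cluster has the same law under both signs.* Condition on all covariates and marks, which are independent of $\lambda$. Different clusters involve disjoint sets of $\lambda_j$, so they are independent.

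Given $\lambda$, a marked response at $x$ has law
$$\nu_0+2\,\mathrm{Re}\{e^{i\Theta(x)}\nu_1\}\pm2\,\mathrm{Re}\{e^{iM\Theta(x)}\nu_2\},$$
where the complex measures $\nu_0,\nu_1,\nu_2$ do not depend on $x$, $\lambda$ or the sign. Expand the product of these laws over a cluster $x_1,\dots,x_k$ with $k\le K$. Each term carries a factor $\exp\{i\sum_lm_l\Theta(x_l)\}$, with $m_l\in\{0,\pm1,\pm M\}$.

A term depends on the sign only if an odd number of the $m_l$ have modulus $M$. In that case $|\sum_lm_l|\ge M-K$. Write $\sum_lm_l\Theta(x_l)=\sum_ja_j\lambda_j$. At most $2^dK$ of the $a_j$ are non-zero, and $\sum_ja_j=\sum_lm_l$. Hence some $|a_j|>1$, and the factor has expectation zero.

The two mixtures are therefore within $o(1)$ in total variation. Thus
$$\mathcal R_n\gtrsim\delta^{r+\kappa}=n^{-\omega_3-3(r+\kappa)\epsilon_0},$$
and $\epsilon_0$ was arbitrary. ∎

## Appendix B: Proofs of the upper bounds

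### B.1 Proof of Theorem 3.1

Write $\rho=r+\kappa\ge1$. For a smooth weight, only $z=1$ occurs, and statements about $z_0$ and the support of $H_z$ are to be omitted. Put
$$\delta=zn_z^{-\omega_0}=(\nu_z/N)^{\omega_0}.$$
Then $k_0^{-\sigma}\asymp\delta$, $\nu_zk_0/N\asymp\delta^2$ and $k_1\asymp Nz^2/\nu_z$.

We have $n_{z_0}=1$ and $n_1=N$. A power of $z$ is largest at an end of $[z_0,1]$, so
$$z^\rho n_z^{-c}\le z_0^\rho+N^{-c},\qquad z_0^\rho=N^{-\omega_3}. \tag{B.1}$$
By C5, the omitted pieces with $z<C_0z_0$ contribute $O(z_0^\rho)$ to $\xi$.

*Step 1: the pilots.* Fix $y$, $z$ and a large constant $p$. Each cell of $\mathcal A_0$ has expected count of order $n/k_0$, which is at least a positive power of $n$. By Bernstein's inequality, outside an event of probability $O(n^{-p})$, all normalized Gram matrices are well conditioned, and on each cell $A$,
$$
|\hat g-g|\lesssim k_0^{-\sigma}+\Big\{\frac{k_0}N\sup_AF(1-F)\Big\}^{1/2}+\frac{k_0}N .
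$$
When $\nu_z=1$, this is $O(\delta)$. Taking $t=z=1$ and substituting the clipped estimate of $F$ into the Lipschitz function $H$ proves (i).

For GE, $F(1-F)\le g$. We use a standard property of non-negative Hölder functions (cf. Patschkowski and Rohde, 2016). Since $\alpha\le2$, we have $g(x+w)+g(x-w)\le2g(x)+O(|w|^\alpha)$. As $g\ge0$, this gives $\sup_Ag\lesssim g(x)+\delta$ for $x\in A$. In all cases, therefore,
$$|\hat g-g|\lesssim\delta(1+|g|/z)\quad\text{for every }x. \tag{B.2}$$

Call $y$ good if (B.2) holds. The expected measure of the other values of $y$ is $O(n^{-p})$. Bernstein's inequality and C4 also give $\|\hat f-f\|_\infty\lesssim N^{-1/4}$ outside an event of probability $O(n^{-p})$.

The integrands in (3.1) are bounded by a fixed power of $n$. With $p$ large, we may thus restrict the estimator and its target to good $y$, and assume the bound on $\hat f$, at expected cost $O(1/n)$. From now on we condition on $S_0$.

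Put $D=g-\hat g$. For large $C_0$, (B.2) gives $|D|\le(z+|g|)/20$. If the segment from $g$ to $\hat g$ meets the support of $H_z$, it follows that
$$g\in[z/4,3z],\qquad |D|\lesssim\delta,\qquad E(e_i^2\mid X_i=x)\lesssim\nu_z. \tag{B.3}$$
For each $x$, C5 confines this to a set of $y$ of measure $O(z^\kappa)$. Also $|H_z^{(j)}|\lesssim z^{r-j}$.

*Step 2: bias.* Fix a cube $I$ and a piece $z$. Let $T$ be the contribution of this piece to $(nh^d)^{-1}\sum_{i\in S:X_i\in I}Z_i$. Its target is $h^{-d}\int_I\int H_z(g)\,dy\,f\,dx$.

Since $E(e_i|X_i)=D$, Taylor's formula bounds the bias of the first-order version by
$$O(z^{\rho-2}\delta^2)=O(z^\rho n_z^{-2\omega_0})=O(N^{-\omega_3}+N^{-2\omega_0}).$$
Its variance is $O\{(nh^d)^{-1}\}$, because $c_0$ and $c_1$ are bounded.

Now let $\alpha\le1$ and consider the full version. The $c_j$ are constant on cells of $\mathcal A_0$. Let $D_j$ be the $f$-weighted average of $D$ on cells of $\mathcal A_j$, so that $|D-D_j|\lesssim k_j^{-\sigma}$.

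The means of $D_j'$ and $D_j''$ are $D_j\{1+O(N^{-1/4})\}$. Replacing these means by $D_j$ costs
$$O(z^{\rho-2}\delta^2N^{-1/4})=O(z^\rho n_z^{-4\omega_0}+N^{-1/2}).$$
The fourth-order Taylor remainder costs $O(z^{\rho-4}\delta^4)=O(z^\rho n_z^{-4\omega_0})$.

On each cell of $\mathcal A_0$, with integrals taken against $f$, the properties of conditional expectation give
$$\int(D^2-DD_3)=\int(D-D_3)^2$$
and
$$
\begin{aligned}
&\int\big[D^3-D\{D_2^2+3D_1(D_3-D_2)\}\big]\\
&\qquad=3\int D_1(D-D_3)^2+3\int(D_2-D_1)(D-D_2)^2+\int(D-D_2)^3 .
\end{aligned}
$$
Multiply these identities by $c_2$ and $c_3$, sum over the cells in $I$, and integrate in $y$. The remaining bias is of order at most
$$
z^{\rho-2}k_3^{-2\sigma}+z^{\rho-3}k_1^{-\sigma}k_2^{-2\sigma}
\asymp z^\rho\big\{n_z^{-2\sigma\theta}+n_z^{-\sigma(2+\theta)}\big\}\lesssim z^\rho n_z^{-2\sigma\theta},
$$
since $\theta\le2$.

The inequality $\bar\omega\le\omega_2$ is equivalent to $2\sigma\theta\ge\bar\omega$, and $4\omega_0\ge\omega_2$. By (B.1), the total bias is $O(N^{-\omega})$.

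*Step 3: variance of the corrections.* On cells where (B.3) applies,
$$E(D_j')^2\lesssim\delta^2+\nu_zk_j/n\lesssim z^2(1+k_j/k_1),$$
and the same holds for $D_j''$.

Consider the term of $T$ containing $c_3e_iD_j'D_l''$, where $(j,l)\in\{(2,2),(1,3),(1,2)\}$. By the Efron–Stein inequality, its variance is at most the sum of its three expected conditional variances, each given two of $S,S',S''$.

Given $S'$ and $S''$, the term is an average of independent variables. The Cauchy–Schwarz inequality in $y$ and (B.3) bound its expected conditional variance by a constant times
$$\frac{z^{2\rho-2}\nu_z}{nh^d}\Big(1+\frac{k_j}{k_1}\Big)\Big(1+\frac{k_l}{k_1}\Big). \tag{B.4}$$

Given $S$ and $S''$, exchange the sums over $S$ and $S'$. The term becomes an average over $S'$ of the same form, with $D_j'D_l''$ replaced on each $A\in\mathcal A_j$ by
$$\Big(n\int_A\hat f\Big)^{-1}\sum_{i\in S:\,X_i\in A}e_iD_l''(X_i,y).$$
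This has second moment of order at most $(\delta^2+\nu_zk_j/n)\,z^2(1+k_l/k_1)$. Hence (B.4) holds again. The third conditional variance is treated in the same way.

The quadratic term has the same bound with the single factor $1+k_3/k_1$. Since $k_2^2\asymp k_1k_3$, we obtain
$$\operatorname{Var}T\lesssim\frac1{nh^d}+\frac{z^{2\rho}k_3}{k_1^2h^d}.$$
The first term is $O(N^{-2\bar\omega})$, because $\bar\omega\le\omega_1$. Up to constants, the second is a power of $z$. At $z=1$ it is of order $N^{\theta-2}h^{-d}\asymp N^{-2\bar\omega}$. At $z=z_0$ it is of order $z_0^{2\rho+d/\alpha}h^{-d}\lesssim z_0^{2\rho}$. Thus $\operatorname{Var}T\lesssim N^{-2\omega}$.

*Step 4: from averages to the point value.* Define
$$
b=h^{-d}\sum_I\pi(x_I)\int_I\xi f,\qquad M=h^{-d}\sum_I\pi(x_I)\int_I\pi^\top f .
$$
Summing over the $O(\log n)$ pieces gives $E\|\hat b-b\|\lesssim N^{-\omega}\log n$ for the full version. The first-order version has the additional term $N^{-2\omega_0}\log n$.

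If the fixed subdivision into cubes $I$ is fine enough, $M$ is close to the uniformly positive definite matrix $h^{-d}\sum_I\int_I\pi\pi^\top f$. Hence $M^{-1}$ is bounded. By C3, the first entry of $M^{-1}b$ is $\xi(x_0)+O(N^{-\bar\omega})$, with no error when $\beta=\infty$.

Finally, $E\|\hat M-M\|\lesssim(nh^d)^{-1/2}\lesssim N^{-\bar\omega}$. By Markov's inequality, $\hat M^{-1}$ is bounded outside an event of probability $O(N^{-\bar\omega})$. On that exceptional event, clipping bounds the loss by $1$. This proves (ii) and (iii). ∎

### B.2 Proof of Theorem 3.2

Theorems 2.1–2.3 give $\mathcal R_n\ge n^{-\omega-\epsilon}$ for every $\epsilon>0$ and all large $n$. The matching upper bound is Theorem 3.1(iii) when $\alpha\le1$, and Theorem 3.1(ii) when $\omega\le2\omega_0$. ∎
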